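# Metric Learning as Geodesic Combinations of Local Models: Generalization Guarantees and the Doubling of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Local metric learning attaches a Mahalanobis metric to each region of the input space. Points of different regions can then be compared either through parameters learned for each pair of regions, or along shortest paths through the local models. The first option is a regression problem in dimension $2d$. The second is specified by a field in dimension $d$, so one may expect it to be much easier to learn. We show that this is true in the plane and false in high dimension. With no restriction on the number of local models, we prove a generalization bound of order $n^{-1/2}$, up to logarithms, for $d=2$, and of order $n^{-1/(2d-2)}$ for $d\ge3$. Our main result is that every algorithm needs $\varepsilon^{-(2d-O(\sqrt d))}$ labelled pairs to reach accuracy $\varepsilon$, even when all the local models are isotropic and within one percent of the Euclidean metric. As many bits are needed just to store the distance. For $d\ge16$, the exponent exceeds $d$ even when the pairs are drawn uniformly.

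## 1. Introduction

Local metrics follow geometric variations that a single Mahalanobis metric misses. Zantedeschi, Emonet and Sebban [20] identified two costs of this flexibility: it may overfit, and it does not say how to compare points of different regions. Their algorithm, C2LM, fits target distances with a convex combination of the local models, using one weight vector per *pair* of regions. Their generalization bound covers the space of valued pairs, and its best order is $n^{-1/(2d+3)}$. Both the model and the guarantee thus pay for twice the dimension of the data.

Is this doubling part of the problem? It clearly is for an arbitrary Lipschitz function of two points. The interesting case is a target that really is generated by local models, namely their *geodesic* distance. At resolution $\varepsilon$ there are only $K=\varepsilon^{-d}$ regions, which suggests that about $K$ numbers should describe this distance, and about $K$ examples should suffice to learn it. However, a path crosses $1/\varepsilon$ regions, and details invisible within each of them may add up.

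In this paper we decide between $K$ and $K^2$ in the plane and in high dimension. We make three contributions.

1. We prove that geodesic combinations of any number of local models can be stored to accuracy $\varepsilon$ with $O(\varepsilon^{-(2d-2)})$ bits, with an extra polylogarithmic factor when $d=2$. This gives the generalization bounds stated above (Theorem 1).
2. We prove that $\varepsilon^{-(2d-3-\sqrt{10d})}$ bits, and as many examples, are necessary up to a constant factor. The exponent exceeds $d$ for every $d\ge6$ (Theorem 2). The answer is therefore $K^{2-O(1/\sqrt d)}$.
3. We show that the failure of locality does not require an adversarial distribution. For uniform pairs, the exponent is at least $(7d-16)/6$ (Theorem 3).

We do not determine the exact exponent for a fixed $d\ge3$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the upper bounds. Section 5 gives a general construction of hard metrics and derives the two lower bounds from it.

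## 2. Related Work

Generalization is well studied for one global Mahalanobis metric, by robustness [4] and by uniform convergence [18]. Geodesic combinations of local metrics were used by Hauberg et al. [11]; see [10] for a survey. For this class, the entropy of Lipschitz functions [14] gives the exponent $2d$, and independent local perturbations give the lower bound $d$. We know of no earlier improvement of either bound without regularity assumptions.

Statistical recovery of a Riemannian metric from distances is studied in [8, 16, 17], under smoothness or curvature assumptions. An unrestricted collection of local models satisfies no such assumption uniformly. Without them, conformally flat metrics are known to be very expressive. They approximate general length metrics [7], and their balls can have arbitrarily large VC dimension when $d\ge3$ [6]. These results do not give the complexity at a prescribed accuracy under bounded distortion.

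Several of our tools come from graph algorithms. The upper bound adapts separators [9] and dyadic portals [2]. The lower bounds use Behrend's convexity argument [3] to obtain unique paths in a layered graph, as in [12, 13]. Encoding bits by deleting critical paths follows Abboud and Bodwin [1]. Updating one coordinate at a time with quadratic weights appears in [15].

Those graph bounds do not directly apply in a cube of fixed dimension. If the edges are drawn $\varepsilon$ apart, only $O(\varepsilon^{-d})$ of them fit. If they are drawn closer, a path can jump from one to another for less than $\varepsilon$. Our construction lets paths run much closer than $\varepsilon$, and arranges them over several scales so that the *total* cost of the jumps remains of order $\varepsilon$.

## 3. Learning Geodesic Combinations of Local Models

### 3.1. Notations

Let $U=[0,1]^d$ with $d\ge2$. A field of local models is a Borel map $M$ from $U$ to the symmetric matrices, with $0\preceq M(x)\preceq I$. Its geodesic distance is

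$$g_M(x_1,x_2)=\inf_\gamma\int_0^1\sqrt{\gamma'(t)^TM(\gamma(t))\,\gamma'(t)}\,dt,$$

where $\gamma$ ranges over the Lipschitz curves from $x_1$ to $x_2$ in $U$. It satisfies the triangle inequality and $g_M(x_1,x_2)\le\|x_1-x_2\|$, so it is 1-Lipschitz in each argument. We write $g_\rho$ when $M=\rho^2I$.

Upper bounds are proved for the class $\mathcal G$ of all these distances. Lower bounds are proved for a small subclass. Fix any $\lambda\in(0,1)$, for instance $0.99$. Let $\mathcal C$ be the set of the $g_\rho$ such that $\rho:U\to[\lambda,1]$ is constant on the cells of some finite regular grid. Its uniform closure is $\overline{\mathcal C}$.

The positive constants $c,C$ may change from line to line. They depend only on $d$, $\lambda$ and the exponents under discussion.

### 3.2. Learning Problem

We use the regression setting of [20]. Given $n$ i.i.d. triples $(x_1,x_2,y)$ with $0\le y\le\sqrt d+1$, let $R(g)=\mathbb E|g(x_1,x_2)-y|$, and let $\hat R(g)$ be its empirical counterpart.

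For lower bounds we give the learner almost exact labels. The pairs are drawn from a known distribution $\pi$ on $U^2$, and $y$ is $g(x_1,x_2)$ rounded to the nearest multiple of $1/n$. Rounding prevents a single real label from encoding the whole target. We set

$$\mathcal E_n(\pi)=\inf_{\hat g}\ \sup_{g\in\mathcal C}\ \mathbb E\,\|\hat g-g\|_{L^1(\pi)},\qquad \mathcal E_n=\sup_\pi\mathcal E_n(\pi).$$

The infimum is over all algorithms, possibly randomized. Their output need not be a metric.

**Definition 1 (Entropy).** $H(\mathcal F,\varepsilon)$ is the logarithm of the least number of uniform balls of radius $\varepsilon$ that cover $\mathcal F$.

## 4. Entropy and Generalization Bound

We use two classical facts.

**Proposition 1 ([14]).** For $0<\eta\le1$, the 1-Lipschitz functions from $[0,1]^k$ to $[-1,1]$ have entropy $O_k(\eta^{-k})$ at radius $\eta$.

**Proposition 2 (Chaining, see [19, Ch. 4–5]).** Let $\mathcal F$ be a uniformly separable class of functions with values in $[0,B]$, and let $0<a<B$. With probability at least $1-\delta$, the empirical means of all $f\in\mathcal F$ differ from their expectations by at most

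$$C\Big(a+\frac1{\sqrt n}\int_a^B\sqrt{1+H(\mathcal F,\varepsilon)}\,d\varepsilon+B\sqrt{\frac{\ln(2/\delta)}n}\Big).$$

A dyadic cube of level $j$ is closed and has side $2^{-j}$. For such a cube $Q$, let $S_Q$ be the union of the boundaries of its $2^d$ children.

**Lemma 1.** Let $g,g'\in\mathcal G$. Suppose that $|g-g'|\le\eta_j$ on $S_Q\times S_Q$ for every dyadic cube $Q$ of level $j<J$. Then

$$\|g-g'\|_\infty\le2\sqrt d\,2^{-J}+2\sum_{j<J}\eta_j .$$

*Proof.* Fix $x,y\in U$, and choose nested dyadic cubes $Q_j\ni x$ and $Q'_j\ni y$ for $0\le j\le J$. If $Q_J=Q'_J$, both distances are at most $\sqrt d\,2^{-J}$.

Otherwise, let $k$ be the last level with $Q_k=Q'_k$, and take any curve from $x$ to $y$. For $j>k$, let $x_j$ be its first point outside the interior of $Q_j$, and $y_j$ its last point outside the interior of $Q'_j$. Interiors are taken in $\mathbb R^d$. Each of $Q_{k+1},Q'_{k+1}$ misses the interior of the other. Hence these points exist, lie on $\partial Q_j$ and $\partial Q'_j$, and occur in the order

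$$x,\ x_J,\dots,x_{k+1},\ y_{k+1},\dots,y_J,\ y.$$

We have $x_{j+1},x_j\in S_{Q_j}$ and $y_j,y_{j+1}\in S_{Q'_j}$ for $k<j<J$, and $x_{k+1},y_{k+1}\in S_{Q_k}$. The first and last gaps are at most $\sqrt d\,2^{-J}$. By the triangle inequality, $g'(x,y)$ exceeds the length of the curve in the field of $g$ by at most the claimed amount. Take the infimum over curves, then exchange $g$ and $g'$. □

**Theorem 1.** For $0<\varepsilon\le1/2$,

$$H(\mathcal G,\varepsilon)\le\begin{cases}C\varepsilon^{-2}\ln^3(1/\varepsilon)&d=2,\\ C\varepsilon^{-(2d-2)}&d\ge3.\end{cases}$$

For $n\ge2$, let $r_n=n^{-1/2}\ln^{5/2}n$ if $d=2$, and $r_n=n^{-1/(2d-2)}$ otherwise. For every distribution, with probability at least $1-\delta$,

$$\sup_{g\in\mathcal G}|R(g)-\hat R(g)|\le Cr_n+C\sqrt{\ln(2/\delta)/n}.$$

Moreover, $\mathcal E_n\le Cr_n$.

*Proof.* At level $j$, the set $S_Q\times S_Q$ is a union of $O(1)$ cubes of dimension $2d-2$ and side $2^{-j-1}$. On it, every $g\in\mathcal G$ is $\sqrt2$-Lipschitz and at most $\sqrt d\,2^{-j}$. By Proposition 1, for $\eta_j\le2^{-j}$, these restrictions fall into $\exp(C(2^{-j}/\eta_j)^{2d-2})$ groups of diameter at most $\eta_j$. By Lemma 1, the entropy of $\mathcal G$ at radius $C(2^{-J}+\sum_j\eta_j)$ is at most

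$$C\sum_{j<J}2^{jd}(2^{-j}/\eta_j)^{2d-2}.$$

For $d=2$, the choice $\eta_j=2^{-J}/J$ gives $C4^JJ^3$. For $d\ge3$, the choice $\eta_j=2^{-J-j/(4d-4)}$ gives $C2^{J(2d-2)}\sum_j2^{-j(d-5/2)}$, and this series converges. In both cases the radius is $O(2^{-J})$.

The loss is 1-Lipschitz in the prediction. The second claim thus follows from Proposition 2 with $a=n^{-1/(2d-2)}$. For the last claim, choose any $\hat g\in\mathcal G$ with $\hat R(\hat g)\le2/n$, which is possible because the target has empirical loss at most $1/n$. □

For perceptual color distances, the main application of [20], we have $d=3$ and the rate is $n^{-1/4}$. Covering the valued pairs gives $n^{-1/9}$.

## 5. Lower Bounds

We draw a large family of slightly faster curves, which we call wires. Each wire stores one bit, by being present or absent. We must prove that the absence of a wire increases the distance between its endpoints, even if the other wires are present. Sections 5.1–5.3 develop the general argument, and Sections 5.4 and 5.5 instantiate it.

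### 5.1. Shattering

**Definition 2 (Shattering).** Disjoint nonempty Borel sets $E_1,\dots,E_N\subset U^2$ are *shattered with margin $\varepsilon$* if there is a bounded Borel function $r$ with the following property. For every $\omega\in\{\pm1\}^N$, some $g_\omega\in\overline{\mathcal C}$ satisfies $\omega_k(g_\omega-r)\ge\varepsilon$ on $E_k$ for all $k$.

**Lemma 2.** Let $a,b>0$. Suppose that for every large power of two $q$, some $N\ge cq^a$ sets are shattered with margin at least $cq^{-b}/\ln q$. Suppose that each has probability at least $c/N$ under a distribution $\pi_q$. Then, for every $0<\alpha<a/b$, all small $\varepsilon$ and all $n$,

$$H(\mathcal C,\varepsilon)\ge c\varepsilon^{-\alpha},\qquad \sup_q\mathcal E_n(\pi_q)\ge cn^{-1/\alpha}.$$

*Proof.* After halving the margin, which we then call $\varepsilon_q$, we may take all $g_\omega$ in $\mathcal C$. They are pairwise at least $2\varepsilon_q$ apart. So $H(\mathcal C,\varepsilon_q/2)\ge N\ln2$, which gives the first claim.

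For the second, choose the smallest admissible $q$ with $N\ge8n\ln(\sqrt d\,n+2)+8$. Draw $\omega$ uniformly. Condition on the training pairs and on the randomness of the learner, which are independent of $\omega$. The learner then has at most $(\sqrt d\,n+2)^n$ possible outputs.

To an output $\hat g$, associate the signs $\hat\omega_k$ of $\int_{E_k}(\hat g-r)\,d\pi_q$. By Hoeffding's inequality, $\omega$ is within Hamming distance $N/4$ of a fixed vector with probability at most $e^{-N/8}$. By a union bound, at least $N/4$ signs are wrong with probability at least $1/2$. Each wrong sign contributes at least $c\varepsilon_q/N$ to the error. Hence $\mathcal E_n(\pi_q)\ge c\varepsilon_q$, while $q\le C(n\ln(n+2))^{1/a}$. □

The following standard approximation allows wires of zero thickness.

**Lemma 3.** If $\rho:U\to[\lambda,1]$ is lower semicontinuous, then $g_\rho\in\overline{\mathcal C}$.

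*Proof.* For continuous $\rho$, approximate $\rho$ uniformly on fine grids. In general, the continuous functions $\rho_k(x)=\inf_y(\rho(y)+k\|x-y\|)$ take values in $[\lambda,1]$ and increase to $\rho$.

Fix $x,y$, and take curves of $\rho_k$-length at most $g_{\rho_k}(x,y)+1/k$ joining them. Their Euclidean lengths are bounded. After parametrization at constant speed, a subsequence converges uniformly to a Lipschitz curve $\gamma$. By lower semicontinuity of length, the $\rho_l$-length of $\gamma$ is at most $\lim_kg_{\rho_k}(x,y)$ for every $l$. Monotone convergence then gives $g_{\rho_k}\to g_\rho$ pointwise. The convergence is uniform by equicontinuity. □

Continuous densities are also uniform limits of smooth ones. Our lower bounds therefore hold equally for smooth $\rho:U\to[\lambda,1]$.

### 5.2. Wires and Potentials

We view the first coordinate as time.

**Definition 3 (Wiring).** A *wiring* of duration $T$ is a finite set $\mathcal W$ of wires. Each wire $w$ has a piecewise affine 1-Lipschitz trajectory $f_w:[0,T]\to[0,T]^{d-1}$ and a piecewise constant toll rate $\theta_w:[0,T]\to[0,1]$.

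A *potential* is a family of piecewise affine 1-Lipschitz functions $\Psi_w:[0,T]\to\mathbb R$ such that

$$|\Psi_w(t)-\Psi_{w'}(t)|\le\|f_w(t)-f_{w'}(t)\|\quad\text{for all }w,w',t.\tag{1}$$

A wire $w$ *obeys* $\Psi$ if $\Psi_w'\le\theta_w$ almost everywhere.

Let $\mu=\sqrt\lambda$. Fix $\beta,\kappa\in(0,1)$ with $\mu/\sqrt{1+\beta^2}\ge\lambda$ and $\mu(1+3\kappa/\beta)\le1$. We place each wire in $U$ by $X_w(t)=(t,\beta f_w(t))/T$.

**Lemma 4.** For every $\mathcal S\subset\mathcal W$ there is $g_{\mathcal S}\in\overline{\mathcal C}$ with the following properties. For $w\in\mathcal W$ and $t<t'$, define the *excess* $e$ by

$$g_{\mathcal S}(X_w(t),X_w(t'))=\frac\mu T\,(t'-t+\kappa e).$$

(a) If $w\in\mathcal S$, then $e\le\int_t^{t'}\theta_w$.

(b) If every wire of $\mathcal S$ obeys a potential $\Psi$, then $e\ge\Psi_w(t')-\Psi_w(t)$.

*Proof.* We work in $[0,T]^d$ with $Y_w=TX_w$. Cut the wires of $\mathcal S$ into finitely many closed segments of constant velocity and toll rate. Give each segment the density

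$$\mu(1+\kappa\theta_w)/\|Y_w'\|\in[\lambda,1].$$

Let $\rho(x)$ be the least density of a segment containing $x$, or 1 if there is none. This function is lower semicontinuous. After rescaling, it defines $g_{\mathcal S}\in\overline{\mathcal C}$ by Lemma 3. Following the wire proves (a).

For (b), inequality (1) gives, for all wires and all times,

$$|\Psi_w(t)-\Psi_{w'}(t')|\le2|t-t'|+\|f_w(t)-f_{w'}(t')\|\le\frac3\beta\|Y_w(t)-Y_{w'}(t')\|.$$

So $\Psi$ defines a $(3/\beta)$-Lipschitz function on the union of all the wires. Extend it to the cube with the same constant, by McShane's theorem. The function $h=\mu(t+\kappa\Psi)$ is then 1-Lipschitz.

Along a segment of a wire of $\mathcal S$ we have $0\le dh/dt\le\mu(1+\kappa\theta_w)$. The restriction of $h$ to this segment is thus Lipschitz with constant at most its density.

Let $\gamma$ be any Lipschitz curve. Almost every parameter at which $\gamma$ lies in a given segment is a limit of other such parameters. Taking difference quotients along them, for each of the finitely many segments, gives $|(h\circ\gamma)'|\le\rho(\gamma)\|\gamma'\|$ almost everywhere. Hence the distance between two points is at least the difference of their values of $h$. This is (b). □

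### 5.3. Wirings from Programs

The wires will travel in bundles. Inside a bundle, a wire is located by a code of $D$ digits, and changing digit $i$ requires a jump of length at least $1/k_i$. The bundles split and regroup $k_i$ times according to digit $i$. A path that imitates a missing wire, using wires whose digit $i$ is wrong, must therefore jump about $k_i$ times. Fine digits are tested often but cause short displacements, which keeps the total duration small.

Let $d\ge3$ and $m=d-2$. Fix integers $D\ge1$ and $s\ge0$; they will depend only on $d$. For a power of two $q\ge2$, set

$$u=q^m,\qquad k_i=\max(1,q^{i-s}),\qquad\sigma=2^Dq^s.$$

The *states* form a product $\Gamma=\Gamma_0\times\dots\times\Gamma_D$ of cyclic groups whose orders are powers of two, with $|\Gamma_i|\ge u$ for $i\ge1$. Let $A\ge u$ be a power of two. We assume $A|\Gamma|\le q^C$.

**Definition 4 (Program).** A *program* is a sequence of moves $j=1,\dots,J$. Move $j$ has a type $i\in\{1,\dots,D\}$ and a set of labels in $\{0,\dots,A-1\}$. A label $a$ adds a displacement $\Delta_j(a)\in\Gamma_0\times\Gamma_i$ to the state and costs a toll $\theta_j(a)\in[0,\sigma]$.

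The first moves are *tests*, with labels $0,\dots,u-1$. They come in rounds $r=1,\dots,k_D$. Round $r$ contains one test of type $i$ for each $i$ such that $k_D/k_i$ divides $r$. After the tests comes at most one *closing move* of each type.

A *run* $w$ consists of an initial state $\xi_0(w)$, a code $v\in\{0,\dots,u-1\}^D$, and labels $a_j(w)$ equal to $v_i$ at every test of type $i$. Its *key* is $(\xi_0(w),v)$. We denote its state after move $j$ by $\xi_j(w)$ and its total toll by $\Theta(w)$.

We consider a set $\mathcal W$ of runs satisfying a uniqueness condition.

**(U)** Each $w\in\mathcal W$ has $\Theta(w)\le\sigma-1$. Every other sequence of labels with the same total displacement has total toll at least $\Theta(w)+1$.

The competing sequences in (U) are arbitrary: they may use different labels at tests of the same type.

**Lemma 5.** Assume (U) and fix $w\in\mathcal W$. There are numbers $\psi_j(w')\in[0,\sigma]$, for $0\le j\le J$ and $w'\in\mathcal W$, such that:

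1. $\psi_0(w)=0$ and $\psi_J(w)=\Theta(w)+1$. For $j\in\{0,J\}$, $\psi_j(w')$ depends only on $\xi_j(w')$.
2. If $w'$ and $w$ have different keys, then $\psi_j(w')-\psi_{j-1}(w')\le\theta_j(a_j(w'))$.
3. Suppose $\xi_j(w')=\xi_j(w'')$. If the codes of $w'$ and $w''$ are equal, then $\psi_j(w')=\psi_j(w'')$. If they first differ at digit $i$, then $|\psi_j(w')-\psi_j(w'')|\le1/k_i$.

*Proof.* Let $V_j(\xi)$ be the least toll of a sequence of $j$ labels leading from $\xi_0(w)$ to $\xi$, truncated at $\sigma$. It equals $\sigma$ if there is no such sequence. Then

$$V_j(\xi+\Delta_j(a))\le V_{j-1}(\xi)+\theta_j(a).\tag{2}$$

By (U), $V_j(\xi_j(w))$ is the toll paid by $w$ up to move $j$, and so is at most $\sigma-1$.

Let $c_i(j)\in[0,1]$ be the fraction of the $k_i$ tests of type $i$ completed after move $j$. Throughout round $r$, it lies in $[r/k_D-1/k_i,\ r/k_D]$. Therefore

$$|c_i(j)-c_{i'}(j)|\le1/k_i\quad\text{for }i<i'.\tag{3}$$

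Let $i(w')$ be the first digit at which the codes of $w'$ and $w$ differ, or $D$ if they are equal. Define

$$\psi_j(w')=V_j(\xi_j(w'))+\mathbf 1\{\xi_j(w')=\xi_j(w)\}\;c_{i(w')}(j).$$

Claim 1 holds because $c_i(0)=0$ and $c_i(J)=1$.

For claim 3, the two values agree if $i(w')=i(w'')$. If $i(w')<i(w'')$, then the codes of $w'$ and $w''$ first differ at $i(w')$, and (3) applies.

For claim 2 we distinguish three cases.

*Case 1: $\xi_j(w')\ne\xi_j(w)$.* The claim follows from (2).

*Case 2: $\xi_j(w')=\xi_j(w)$ and $a_j(w')\ne a_j(w)$.* It suffices to show that

$$V_{j-1}(\xi_{j-1}(w'))+\theta_j(a_j(w'))\ge V_j(\xi_j(w))+1.$$

This is clear if the first term equals $\sigma$. Otherwise, take a sequence attaining that term, append $a_j(w')$ and then the remaining labels of $w$, and apply (U).

*Case 3: $\xi_j(w')=\xi_j(w)$ and $a_j(w')=a_j(w)$.* The states also agree before the move. By (2), it suffices to show that $c_{i(w')}$ does not change. This is clear for a closing move. If move $j$ is a test, so are all earlier moves, and equal codes would force equal initial states, hence equal keys. So the codes differ at digit $i(w')$. They agree at the tested digit, which is therefore not $i(w')$. □

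To draw a program we use a classical routing theorem.

**Proposition 3 (Beneš [5]).** Every permutation of $\{0,1\}^B$ is a composition of $2B-1$ permutations, each of which leaves all coordinates but one unchanged.

**Lemma 6.** Assume (U), and let $W=\sigma(A|\Gamma|)^{1/m}$. The runs of $\mathcal W$ can be drawn as a wiring of duration $T_0=Ck_1W\ln q\ge5W$. The trajectories lie in $[0,4W]^m\times[0,2\sigma]$, and $\int_0^{T_0}\theta_w=\Theta(w)$.

For each $w$, there is a potential with values in $[0,\sigma]$ that is obeyed by all wires whose key differs from that of $w$. Its initial and final values are the $\psi_0$ and $\psi_J$ of Lemma 5.

*Proof.* We call the first $m$ coordinates of a trajectory horizontal, and the last one its height.

*Positions.* A *site* is a pair $(\xi,a)\in\Gamma\times\{0,\dots,A-1\}$, where $a$ serves as a scratch register. Write it in binary, with the registers in the following order from least to most significant:

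$$a,\ \Gamma_0,\ \Gamma_D,\ \Gamma_{D-1},\dots,\Gamma_1.$$

Let bit $p=0,1,\dots$ contribute $2^{\lfloor p/m\rfloor}$ to coordinate $p\bmod m$. This defines an injection $\iota$ from sites to $\mathbb Z^m$.

Identify each digit $v_i$ with a point $[v_i]\in\{0,\dots,q-1\}^m$. A wire of code $v$ at site $(\xi,a)$ has horizontal position

$$2\sigma\,\iota(\xi,a)+2\sigma\sum_{i=1}^D(2q)^{-i}[v_i].\tag{4}$$

The second term lies in $[0,\sigma]^m$, and the position lies in $[0,4W]^m$. Wires at different sites are at least $\sigma$ apart. Wires at the same site, with codes first differing at digit $i$, are at distance at least

$$2\sigma(2q)^{-i}\Big(1-\frac{q-1}{2q-1}\Big)\ge\sigma(2q)^{-i}\ge1/k_i.$$

Claim 3 of Lemma 5 thus gives the following fact.

(∗) If any two wires sharing a site have the same state $\xi_j$, then the values $\psi_j$ satisfy (1) for the horizontal positions.

*Flipping one bit.* Suppose that some of the wires flip bit $p$ of their site. Each horizontal displacement is $\zeta b$, where $\zeta\in\{-1,0,1\}$ depends on the wire and $b$ is a common vector of length $2\sigma2^{\lfloor p/m\rfloor}$.

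All wires start at height $\sigma$. In three synchronized phases of durations $\sigma,\|b\|,\sigma$, they move to height $(1+\zeta)\sigma$, translate by $\zeta b$, and return to height $\sigma$. Tolls are zero and the potential is kept constant.

If (1) holds for the horizontal positions before and after the flip, it holds throughout. Indeed, in the middle phase, wires with the same $\zeta$ keep their relative position. Wires with different $\zeta$ are at least $\sigma$ apart in height.

*Performing move $j$, of type $i$.* Each wire $w'$ starts at the site $(\xi_{j-1}(w'),0)$ and goes through four stages.

1. It writes $a_j(w')$ in the scratch register, one bit at a time.
2. The permutation $(\xi,a)\mapsto(\xi+\Delta_j(a),a)$ is applied, with $\Delta_j(a)=0$ for unused labels. It involves only the registers up to $\Gamma_i$ in the above order. We perform it by flips of these bits, using Proposition 3.
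3. The wire rests for time $\sigma$ and pays its toll at a constant rate. The potential moves linearly from $\psi_{j-1}$ to $\psi_j$.
4. The wire erases the scratch register, one bit at a time.

Between the flips of stages 1 and 2, wires sharing a site have the same $\xi_{j-1}$. In stage 4 they have the same $\xi_j$. In stage 3 both statements hold. So (1) follows from (∗), together with convexity in stage 3. The rates in stage 3 are at most 1 in absolute value, and obedience is claim 2 of Lemma 5.

*Duration.* A move of type $i$ uses $O(\ln q)$ flips. Since $|\Gamma_l|\ge q^m$ for $1\le l<i$, each flip and each rest takes time $O(Wq^{1-i})$. There are at most $k_i+1\le2k_1q^{i-1}$ moves of type $i$. The total is $O(k_1W\ln q)$, and the wires then wait until time $T_0$. □

### 5.4. Derivation for Arbitrary Distributions

Set $\alpha_2=2$. For $d\ge3$, recall that $m=d-2$ and set

$$\alpha_d=\max\Big\{d,\ \ d-1+\max_{D\ge1}\frac{m(D-1)}{D+4+D(D+3)/(2m)}\Big\}.$$

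**Theorem 2.** For every $0<\alpha<\alpha_d$, all small $\varepsilon$ and all $n$,

$$H(\mathcal C,\varepsilon)\ge c\,\varepsilon^{-\alpha},\qquad\mathcal E_n\ge c\,n^{-1/\alpha}.$$

Moreover, $\alpha_d>2d-3-\sqrt{10d}$ for all $d$, and $\alpha_d>d$ for $d\ge6$.

*Proof.* We first obtain the exponent $d$. Take a grid of side $1/q$ and the closed balls of radius $1/(4q)$ centered in its cells. Let $\rho=\lambda$ on any chosen subset of these balls, and $\rho=1$ elsewhere. The distance from a center to a fixed point of its sphere is $\lambda/(4q)$ if the ball is chosen, and $1/(4q)$ otherwise. Lemmas 3 and 2 apply with $a=d$ and $b=1$, where $\pi_q$ is uniform on these pairs.

Now let $d\ge3$ and fix $D$. Take $s=0$, so that $k_i=q^i$, and

$$A=u,\qquad|\Gamma_0|=2u^2k_D,\qquad|\Gamma_i|=uk_i\quad(i\ge1).$$

A test of type $i$ with label $a$ adds $a$ to $\Gamma_i$ and $a^2$ to $\Gamma_0$. There are no tolls and no closing moves. Let $\mathcal W$ contain all the runs, one for each key.

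*Uniqueness.* Suppose that labels $a_{i,l}$, for $1\le l\le k_i$, have the same displacement as the code $v$. The sums involved are smaller than the orders of the groups. So, as integers,

$$\sum_la_{i,l}=k_iv_i\ \text{ for all }i,\qquad\sum_{i,l}a_{i,l}^2=\sum_ik_iv_i^2.$$

It follows that $\sum_{i,l}(a_{i,l}-v_i)^2=0$. Thus (U) holds, as there is no competing sequence.

*Counting.* Put $S=D(D+3)/2$ and $\ell=D+4+S/m$. Then

$$|\Gamma|=2q^{m(D+2)+S},\qquad W\asymp q^{\ell-1},\qquad T_0\asymp q^\ell\ln q.$$

Translate the wiring of Lemma 6 by multiples of $5W$ horizontally and of $3\sigma$ in height. At least $cq^{m+\ell}$ copies fit in $[0,T_0]^{d-1}$, at mutual distance at least $\sigma$. Each potential from Lemma 6 extends by zero to the other copies. The total number of wires is

$$N\ge cq^{m+\ell}\,|\Gamma|\,u^D\ge c\,q^{(d-1)\ell+m(D-1)}.$$

*Shattering.* Apply Lemma 4 to any subset $\mathcal S$ of these wires. The excess between the endpoints of $w$ is at most 0 if $w\in\mathcal S$, and at least 1 otherwise. The $N$ pairs of endpoints are therefore distinct, and they are shattered with margin $\mu\kappa/(2T_0)$. With $\pi_q$ uniform on them, Lemma 2 gives every exponent below

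$$d-1+\frac{m(D-1)}\ell=2d-3-\frac{5m+S}\ell.$$

Finally,

$$\frac{5m+S}{\ell}\le\frac{5m}{D+4}+\frac D2\le\sqrt{10m}\quad\text{for }D=\lfloor\sqrt{10m}\rfloor.$$

For $m\ge4$ and $D=5$, we have $\ell\le14$ and $m(D-1)\ge16$, so the exponent exceeds $d$. □

This result supports the parametrization chosen in [20]. Every $g\in\mathcal C$ lies between the two models $\lambda\|x_1-x_2\|$ and $\|x_1-x_2\|$. On a grid of $K=\varepsilon^{-d}$ regions, choose for each pair of regions the convex combination of these models that matches $g$ at the two centers. This approximates $g$ within $O(\varepsilon)$ using $O(K^2)$ weights. By Theorem 2, every representation with this accuracy needs $K^{2-O(1/\sqrt d)}$ bits.

### 5.5. Derivation for Uniform Pairs

The pairs shattered above are rare under the uniform distribution. We now use tolls so that a constant fraction of all pairs carries a bit.

**Theorem 3.** Let $d\ge3$ and let $\pi$ be uniform on $U^2$. Then $\mathcal E_n(\pi)\ge cn^{-1/\alpha}$ for every

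$$0<\alpha<\frac{m(14m+1)}{12m+4}.$$

This threshold exceeds $(7d-16)/6$, and so exceeds $d$ for $d\ge16$.

*Proof.* Take $D=6m$ and $s=4m$, so that $k_1=1$ and $k_D=u^2$. Let $A=u^3$, let $\Gamma_0$ be trivial, and let $|\Gamma_i|=2uk_i$.

Every move of type $i$ adds its label $a$ to $\Gamma_i$. A test has toll $a^2$. There is one closing move of each type $i$, with labels $0\le a<uk_i$ and toll $2\sum_{t=0}^{a-1}\lfloor t/k_i\rfloor$. Let $\mathcal W$ contain all the runs whose closing labels have the form $k_iv_i+\nu_i$ with $0\le\nu_i<k_i$.

*Uniqueness.* Total tolls are at most $3Du^4\le\sigma-1$. The labels of type $i$ always sum to less than $2uk_i$, so the displacement determines this sum.

Fix a run of code $v$, and subtract $2v_ia$ from the toll of label $a$ in every move of type $i$. This shifts the total tolls of the run and of all its competitors equally. A test now costs $(a-v_i)^2-v_i^2$. A closing move costs $2\sum_{t<a}(\lfloor t/k_i\rfloor-v_i)$, which is minimal for $k_iv_i\le a\le k_i(v_i+1)$. The run thus minimizes every term. A competitor must differ from it at some test, since the tests and the displacement determine the closing labels. It then pays at least 1 more, which proves (U).

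We have $|\Gamma|=2^Dq^{8m^2+m}$. The number of keys and the duration in Lemma 6 are

$$N=|\Gamma|u^D\asymp q^{14m^2+m},\qquad T_0\asymp q^{12m+4}\ln q.$$

*Spreading the endpoints.* The scratch register occupies the lowest $3m\log_2q$ bits, so $\iota(\xi,0)\in q^3\mathbb Z^m$. The cubes

$$B_\xi=2\sigma\iota(\xi,0)+[0,\sigma q^3]^m\subset[0,4W]^m$$

are at mutual distance at least $\sigma$ and have volume $W^m/|\Gamma|$. By (4), a wire $w$ starts horizontally in $B_{\xi_0(w)}$ and ends in $B_{\xi_J(w)}$.

Let $\eta=T_0/(4W)\ge1$, and let $B'_\xi=(\eta B_\xi)\times[0,T_0]$. Choose a finite $(\mu\kappa/8)$-net in each $B'_\xi$. Replace each wire $w$ by one copy for each pair of net points $p\in B'_{\xi_0(w)}$ and $p'\in B'_{\xi_J(w)}$.

This copy rests at $p$ for time $T_0$, then moves linearly to the start of $w$ in time $\sqrt d\,T_0$. It follows $w$, moves linearly to $p'$ in time $\sqrt d\,T_0$, and rests there for time $T_0$. The new duration is $T=(3+2\sqrt d)T_0$.

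On the added parts, tolls are zero and potentials are constant. Inequality (1) still holds. Indeed, on the initial part, wires with the same initial state have equal potentials by Lemma 5. At any given time, the wires of initial state $\xi$ lie horizontally in $\eta'B_\xi$, for a common factor $\eta'\ge1$. Wires with different initial states are thus at least $\sigma$ apart. The final part is symmetric.

*Shattering.* For a run $w$, let $E_w$ be the set of the pairs $\big((t,\beta p)/T,\ (t',\beta p')/T\big)$ with

$$0\le t\le T_0,\qquad T-T_0\le t'\le T,\qquad p\in B'_{\xi_0(w)},\qquad p'\in B'_{\xi_J(w)}.$$

These sets are disjoint, because the displacements $2k_iv_i+\nu_i$ determine $v$ and $\nu$. Each has measure $c/|\Gamma|^2$. A key has $\prod_ik_i=|\Gamma|/(2u)^D$ runs, so the union of their sets has measure at least $c/N$.

Given any set of keys, let $\mathcal S$ consist of all copies of the runs with these keys. At net points of $E_w$, Lemma 4 gives an excess of at most $\Theta(w)$ if the key of $w$ is chosen, and at least $\Theta(w)+1$ otherwise. Moving both points to the nets changes the distance by at most $\mu\kappa/(4T)$. With the threshold

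$$r=\frac\mu T\Big(t'-t+\kappa\big(\Theta(w)+\tfrac12\big)\Big)\quad\text{on }E_w,$$

the $N$ unions are therefore shattered with margin $\mu\kappa/(4T)$. Lemma 2 applies with $\pi_q=\pi$.

The last assertion follows from $\frac{m(14m+1)}{12m+4}>\frac{7m}6-\frac13=\frac{7d-16}6$. □

## 6. Conclusion

We studied what it costs to compare all pairs of points through local models. In the plane, geodesic combinations need one parameter per region at the target resolution, up to logarithms, and their minimax error is $n^{-1/2+o(1)}$. In high dimension, the exponents of both storage and sample size lie between $2d-3-\sqrt{10d}$ and $2d-2$. To first order in $d$, the dependence on pairs of regions in [20] is thus unavoidable, even for nearly Euclidean Riemannian targets. Substantially faster distribution-free rates require an assumption beyond bounded distortion, such as a quantitative bound on how fast the local models vary.

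Three questions remain open. The first is the exact exponent for fixed $d\ge3$; for $d=3,4,5$ we do not know whether it exceeds $d$. The second is whether the exponent for uniform pairs is also $(2-o(1))d$. The third is whether an efficient algorithm attains the rates of Theorem 1.

## References

[1] A. Abboud and G. Bodwin. The 4/3 additive spanner exponent is tight. *Journal of the ACM*, 64(4), 2017.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32(12), 1946.

[4] A. Bellet and A. Habrard. Robustness and generalization for metric learning. *Neurocomputing*, 151, 2015.

[5] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[6] G. Bhusal, D. Do, E. Merkurjev, K. Miller, and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

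[7] A. A. Contreras Hip and E. Gwynne. Approximation of length metrics by conformally flat Riemannian metrics. arXiv:2410.23304, 2024.

[8] C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Reconstruction of a Riemannian manifold from noisy intrinsic distances. arXiv:1905.07182, 2019.

[9] C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *Journal of Algorithms*, 53(1), 2004.

[10] S. Gruffaz and J. Sassen. A review on Riemannian metric learning: Closer to you than you imagine. arXiv:2503.05321, 2025.

[11] S. Hauberg, O. Freifeld, and M. J. Black. A geometric take on metric learning. In *NIPS*, 2012.

[12] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

[13] S.-E. Huang and S. Pettie. Lower bounds on sparse spanners, emulators, and diameter-reducing shortcuts. arXiv:1802.06271, 2018.

[14] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in functional spaces. *AMS Translations (2)*, 17, 1961.

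[15] A. Kosowski, P. Uznański, and L. Viennot. Hardness of exact distance queries in sparse graphs through hub labeling. arXiv:1902.07055, 2019.

[16] J. Qiu and X. Dai. Estimating Riemannian metric with noise-contaminated intrinsic distance. In *NeurIPS*, 2023.

[17] A. Tarikere and H. Zhou. Stability and statistical inversion of travel time tomography. arXiv:2309.12544, 2023.

[18] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[19] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[20] V. Zantedeschi, R. Emonet, and M. Sebban. Metric learning as convex combinations of local models with generalization guarantees. In *CVPR*, 2016.
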